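# A Short Proof of Asymptotic Normality for Doubly Debiased Subsampling, with a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits the main limit theorem of Wang and Wong (2026, Theorem 4.1), which asserts that their doubly debiased transfer estimator is asymptotically normal at fixed, optimized, and validated subsampling designs. The theorem is false as printed. The refinement step has the wrong sign, and the hypotheses remain insufficient in general once the sign is repaired. We prove all three conclusions for the sign-corrected estimator from one elementary lemma and two linear expansions. The proof adds a curvature condition and a sample size condition, and examples show that neither can be dropped. Both follow from the original hypotheses when the design class is not a single point and different designs receive independent subsamples. Neither is needed if the refinement is repeated logarithmically many times.

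**Keywords:** Asymptotic normality, Inverse probability weighting, One-step estimator, Subsampling, Transfer learning

## 1. Introduction

When a large source sample accompanies a small target sample, it is natural to subsample the former and correct the resulting fit with the latter. Wang and Wong (2026) do this in two stages. They minimize the sum of the empirical target risk and a source risk estimated by inverse probability weighting (IPW). They then refine this *fusion estimator* by one step on the target data. Their Theorem 4.1 states that uniform consistency of the fusion estimator gives the refined estimator the usual sandwich normal limit, even at a design selected from the data. We treat this as their main theorem and do not address their Theorems 4.2-4.5.

One-step theory traditionally starts from a root-$n$ consistent estimator (Newey and McFadden, 1994, Section 3.4; van der Vaart, 1998, Section 5.7). Linke (2015) quantifies the trade-off between smoothness and initial accuracy, and shows that an initial error of $o_p(n^{-1/4})$ is essentially necessary even in smooth problems. Slower starting points can be repaired by iteration (Robinson, 1988; Cheng, 2013). Closest to the present setting, Lumley (2018) and Su and Wang (2024) refine a uniform-subsample estimator on the full data from the same population. For smooth losses they obtain full efficiency when the subsample is large relative to the square root of the sample size, and Su and Wang also derive non-normal limits outside that regime.

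This literature suggests that consistency alone is not enough. Indeed, **the printed theorem cannot be proved at full strength, because it is false** (Section 4). We prove its three conclusions, with the same normalization and covariance and with the Newton sign, in three forms:

- for one step, under two added conditions (Theorem 3.1);
- for one step, without those conditions, when the design class is not a single point and subsamples are independent across designs (Theorem 3.2);
- for logarithmically many steps, without those conditions and for any subsampling or selection rule (Theorem 3.3).

The only earlier argument for the theorem that we know is the original one. It invokes a uniform law of large numbers, a Lipschitz bound on the Hessian, and a quadratic remainder estimate. A textbook repair would add a limit theory for the fusion estimator under data-dependent weights, followed by a one-step theorem. Two observations make this unnecessary. First, one variance bound holds for every admissible design, however it depends on the data. Second, consistency forces the source score to have mean zero, so the same bound supplies the missing rate. The complete proof is in Appendices A.1-A.2. It uses only Markov's inequality, dominated convergence, Slutsky's lemma, and the i.i.d. central limit theorem.

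The individual devices are classical. The variance calculation goes back to Hansen and Hurwitz (1943), and the Newton algebra is that of the works cited above. Controlling the Hessian through its modulus of continuity follows Newey and McFadden (1994, Lemma 4.3) and Linke (2015).

Section 2 defines the estimator, Section 3 states the results, Section 4 gives the counterexamples, and Section 5 concludes. Proofs are collected in the appendices.

## 2. The Doubly Debiased Estimator

Write $z=(x,y)$ and $\ell_\theta(z)=\ell(y,f_\theta(x))$ for $\theta\in\Theta\subset\mathbb R^p$, and let $Ph=\int h\,dP$. We observe $Z_1^S,\dots,Z_{n_S}^S$ from $P_S$ and $Z_1^T,\dots,Z_{n_T}^T$ from $P_T$. The parameter of interest $\theta_T^\star$ minimizes $R_T(\theta)=P_T\ell_\theta$. The model is fixed, and limits are taken as $n_T\to\infty$.

### 2.1 Subsampling Debiasing

For a fixed $c\in(0,1]$, a *design* is a probability vector in
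$$\Pi(c)=\Big\{\pi\in\mathbb R^{n_S}:\ \sum_i\pi_i=1,\ \min_i\pi_i\ge c/n_S\Big\}.$$
Given indices $I_1,\dots,I_r$ drawn from $\pi$, the IPW source average and the target average of a function $h$ are
$$\mathbb M_S^\pi h=\frac1r\sum_{k=1}^r\frac{h(Z^S_{I_k})}{n_S\pi_{I_k}},\qquad \mathbb M_Th=\frac1{n_T}\sum_{j=1}^{n_T}h(Z_j^T).$$

Algorithm 1 of Wang and Wong returns a design $\hat\pi_\lambda\in\Pi(c)$ for each tuning parameter $\lambda$. Their Algorithm 2 chooses $\hat\lambda$ from a fixed finite grid $\Lambda$. The criteria that these algorithms optimize play no role below.

### 2.2 Transfer Debiasing

Let $g_T(\theta)=\mathbb M_T\nabla\ell_\theta$ and $\hat H_T(\theta)=\mathbb M_T\nabla^2\ell_\theta$. The Newton map is
$$N(\theta)=\theta-\hat H_T(\theta)^{-1}g_T(\theta),$$
with $N(\theta)=\theta$ wherever this expression is undefined. The two estimators are
$$\hat\theta_{\rm fusion}(\pi)\in\arg\min_{\theta\in\Theta}\big\{\mathbb M_S^\pi\ell_\theta+\mathbb M_T\ell_\theta\big\},\qquad \hat\theta_{\rm final}(\pi)=N\big(\hat\theta_{\rm fusion}(\pi)\big).\tag{2.1}$$

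**Remark 1** *Wang and Wong add the correction $\hat H_T^{-1}g_T$ in their (2.11), but subtract it in their (A.2), on which their proof is based. We follow the latter. The two versions do not have the same limit, as DGP 1 below shows.*

## 3. Theoretical Properties

Put $\psi=\nabla\ell_{\theta_T^\star}$, $m=\min(r,n_S)$, and
$$H_T=P_T\nabla^2\ell_{\theta_T^\star},\quad H_S=P_S\nabla^2\ell_{\theta_T^\star},\quad \Sigma_T=\mathrm{Var}_{P_T}(\psi),\quad \sigma_S^2=P_S\|\psi\|^2.$$
We retain the following part of the original setting.

**(A1)** The two samples are independent, each is i.i.d., and $m\to\infty$. A design $\pi\in\Pi(c)$ may depend on the data. Given the data and $\pi$, its indices $I_1,\dots,I_r$ are i.i.d. with law $\pi$.

**(A2)** The set $\Theta$ is compact, $\theta_T^\star$ is an interior point, and $H_T$ is positive definite. The loss is measurable in $z$, continuous in $\theta$, and twice continuously differentiable on a ball $\mathcal B\subset\Theta$ centered at $\theta_T^\star$. Under both laws, its gradient and Hessian have integrable envelopes on $\mathcal B$ and are square integrable at $\theta_T^\star$.

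**(U)** $d_{n_T}:=\sup_{\pi\in\Pi(c)}\|\hat\theta_{\rm fusion}(\pi)-\theta_T^\star\|=o_p(1)$.

Condition (U) is the premise of the original theorem, understood in outer probability if necessary. It refers to a family of subsamples, one for each design, which includes the subsample used at any selected design. Interiority and continuity of the Hessian are used in Appendix A.1 of Wang and Wong, and we read their moment conditions as applying to both domains. In (A1), the subsample at $\hat\pi_\lambda$ is drawn after that design has been returned, following the order of steps in their Algorithm 2. We do not need their Assumptions (A3)-(A6), their fourth moments, or independence of the validation sample.

The two added conditions are as follows.

**(B1)** $H_S+H_T$ is nonsingular.

**(B2)** $\sigma_S^2\,n_T=O(m)$.

Condition (B1) holds whenever the loss is convex in $\theta$. Condition (B2) holds whenever $r$ and $n_S$ are at least a constant multiple of $n_T$.

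**Theorem 3.1** *Under (A1), (A2), (U), (B1), and (B2),*
$$\sqrt{n_T}\big(\hat\theta_{\rm final}(\pi)-\theta_T^\star\big)=-H_T^{-1}\sqrt{n_T}\,g_T(\theta_T^\star)+o_p(1)\ \Rightarrow\ \mathcal N\big(0,H_T^{-1}\Sigma_TH_T^{-1}\big)\tag{3.1}$$
*in each of the following cases:*

*(i) $\pi\in\Pi(c)$ is deterministic;*

*(ii) $\pi=\hat\pi_\lambda$ for a fixed $\lambda$;*

*(iii) $\pi=\hat\pi_{\hat\lambda}$, for any random $\hat\lambda\in\Lambda$.*

These are the three conclusions of the original theorem. They hold whether or not the design algorithm comes close to its optimum.

The strength of (U) depends on the joint law of the subsamples at different designs, which Wang and Wong leave unspecified. If the subsamples are independent, (U) is strong enough to imply both added conditions.

**Theorem 3.2** *Suppose (A1), (A2), and (U) hold with $c<1$, and that subsamples at distinct deterministic designs are independent given the data. Then $\sigma_S=0$ and $H_S+H_T$ is positive definite. Hence conclusions (i)-(iii) of Theorem 3.1 hold.*

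Under this reading, only the sign in the original theorem needs correction. Its scope is then narrow, since $\sigma_S=0$ makes $\theta_T^\star$ a stationary point of almost every individual source loss. The proof of Theorem 3.1 uses consistency only at the designs in question, so it also applies to noisy sources under that weaker premise.

The last result needs no assumption on how the subsamples are generated.

**Theorem 3.3** *Suppose the target sample is i.i.d., (A2) holds for $P_T$, and (U) holds. Let $J=J_{n_T}\ge1$ satisfy $2^{-J}d_{n_T}=O_p(n_T^{-1/2})$, and let $N^J$ be the $J$-fold iterate of $N$. Then*
$$\sup_{\pi\in\Pi(c)}\Big\|N^J\big(\hat\theta_{\rm fusion}(\pi)\big)-\theta_T^\star+H_T^{-1}g_T(\theta_T^\star)\Big\|=o_p(n_T^{-1/2}).$$
*In particular, the $J$-step estimator has the limit in (3.1) at any selected design.*

Any $J\ge\frac12\log_2n_T$ is admissible under (U) alone. A single step is admissible if $d_{n_T}=O_p(n_T^{-1/2})$. This is a uniform version of the rate that Wang and Wong assume in their Remark 1, but not in their Theorem 4.1. Theorem 3.3 also covers reuse of the subsample that performed best during the design search.

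## 4. Analytical Examples

We give three data generating processes (DGPs). Each satisfies all hypotheses of the original theorem and violates its part (i) at the uniform design. In each, $\Theta=[-1,1]$, $\theta_T^\star=0$, and $H_T=\Sigma_T=1$, so the asserted limit is $\mathcal N(0,1)$. Let $\bar Y$ be the mean target response. Appendix B completes the verifications.

**DGP 1 (Sign of the Refinement).** Take $\mathcal X=\{0\}$, $f_\theta=\theta$, and $\ell(y,t)=(y-t)^2/2$. Source responses equal $0$, and target responses are uniform on $\{-1,1\}$. Then
$$\hat\theta_{\rm fusion}(\pi)=\frac{\bar Y}{1+\mathbb M_S^\pi1},$$
so (U) holds for every $c$ and every joint law of the subsamples. At the uniform design, the plus-sign update is $\bar Y/2+(\bar Y/2-\bar Y)=0$. Its limit is degenerate, although (B1) and (B2) both hold.

**DGP 2 (Cancelling Curvature).** Take $c=1$, so that only the uniform design is admissible. Keep the same loss, and let $\mathcal X=\{0,1\}$ and $\mathcal Y=[-3,3]$. With $u=e^\theta-1$, set
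$$f_\theta(0)=u,\qquad f_\theta(1)=u^2-\tfrac12.$$
Every source observation is $(1,0)$. Target observations have $X=0$ and $Y$ uniform on $\{-1,1\}$. Here $\sigma_S=0$ and $H_S=-1$, so (B2) holds and (B1) fails.

For all $r$ and $n_S$, the fusion objective is $u^4/2-\bar Yu+5/8$. With probability tending to one it is minimized at $\hat u=(\bar Y/2)^{1/3}$, which proves (U). Since
$$g_T(\theta)=(1+u)(u-\bar Y),\qquad \hat H_T(\theta)=(1+u)(1+2u-\bar Y),$$
the Newton step gives
$$\hat\theta_{\rm final}=\log(1+\hat u)-\frac{\hat u-2\hat u^3}{1+2\hat u-2\hat u^3}=\tfrac32\hat u^2+O(|\hat u|^3).$$
Thus $n_T^{1/3}\hat\theta_{\rm final}\Rightarrow\frac32|G/2|^{2/3}$ with $G\sim\mathcal N(0,1)$, and $\sqrt{n_T}\,\hat\theta_{\rm final}\to\infty$ in probability.

The theorem therefore fails even with the Newton sign, an analytic loss, and arbitrarily large subsamples. The gap in the original proof is its equation (A.6), where the squared error of a consistent estimator is taken to be $o_p(n_T^{-1/2})$.

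**DGP 3 (Small Subsamples).** Take $c=1$, and let $r,n_S$ be any sequences for which $m\to\infty$ and $n_T/m$ is unbounded. Appendix B.2 constructs a strongly convex loss, with $P_S=P_T$, for which $\sqrt{n_T}\,\hat\theta_{\rm final}$ is not bounded in probability. Here (B1) holds and (B2) fails. Hence no weaker condition on the sample sizes can replace $n_T=O(m)$ over the class of models with $\sigma_S>0$.

## 5. Concluding Remarks

Asymptotic normality of the doubly debiased estimator rests on a variance bound that does not depend on the design, together with the first-order condition for the fusion estimator. The proof also shows that consistency requires $P_S\psi=0$, so the target optimum must already be stationary for the source risk. Shifts that destroy this property are outside the scope of both the original theorem and the corrected one. Treating them would call for a different starting point, such as a fusion estimator whose source weight tends to zero.

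## Appendix A. Technical Proofs

### A.1 Notation and a Lemma

Write $n=n_T$ and $\theta^\star=\theta_T^\star$. Norms are Euclidean for vectors and Frobenius for matrices. By (A2) and dominated convergence, $P_T\psi=\nabla R_T(\theta^\star)=0$.

**Lemma 2** *Assume (A1)-(A2), and let $(\mathbb M,P,v)$ be either*
$$\big(\mathbb M_T,\ P_T,\ 1/n\big)\qquad\text{or}\qquad\big(\mathbb M_S^\pi,\ P_S,\ 1/n_S+1/(cr)\big).$$

*(a) For every $P$-integrable $h$, we have $\mathbb E\,\mathbb Mh=Ph$ and $\mathbb E\|\mathbb Mh-Ph\|^2\le v\,P\|h\|^2$.*

*(b) For any random radii $\delta_n=o_p(1)$,*
$$\sup_{\|\theta-\theta^\star\|\le\delta_n}\big\|\mathbb M\nabla^2\ell_\theta-P\nabla^2\ell_{\theta^\star}\big\|=o_p(1).$$

*The target case uses only the assumptions on the target sample.*

**Proof.** (a) For $\mathbb M_T$, these are the usual formulas for an i.i.d. mean. For $\mathbb M_S^\pi$, condition on the data and $\pi$. The $r$ summands are then i.i.d., with mean $\bar h=n_S^{-1}\sum_ih(Z_i^S)$ and second moment
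$$\sum_i\frac{\|h(Z_i^S)\|^2}{n_S^2\pi_i}\le\frac1{c\,n_S}\sum_i\|h(Z_i^S)\|^2.$$
Since $\bar h$ is an i.i.d. mean that does not involve $\pi$, the laws of total expectation and total variance give the claim.

(b) Let $\omega_\delta(z)=\sup_{\|\theta-\theta^\star\|\le\delta}\|\nabla^2\ell_\theta(z)-\nabla^2\ell_{\theta^\star}(z)\|$. By continuity and dominated convergence, $P\omega_\delta\to0$ as $\delta\downarrow0$. The weights in $\mathbb M$ are nonnegative, so on $\{\delta_n\le\delta\}$ the supremum in (b) is at most
$$\mathbb M\omega_\delta+\big\|(\mathbb M-P)\nabla^2\ell_{\theta^\star}\big\|.$$
By (a) and Markov's inequality, the supremum exceeds $2\varepsilon$ with probability at most
$$\Pr(\delta_n>\delta)+\varepsilon^{-1}P\omega_\delta+\varepsilon^{-2}v\,P\|\nabla^2\ell_{\theta^\star}\|^2.$$
Let $n\to\infty$ and then $\delta\downarrow0$. □

### A.2 Proof of Theorem 3.1

Let $\pi$ be any design as in (A1), deterministic or not. Set
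$$\Delta=\hat\theta_{\rm fusion}(\pi)-\theta^\star,\qquad g=\mathbb M_T\psi,\qquad s=\mathbb M_S^\pi\psi.$$
Then $\Delta=o_p(1)$ by (U), and $g=O_p(n^{-1/2})$ by Lemma 2(a). We work on the event that $\theta^\star+\Delta$ is interior to $\mathcal B$, whose probability tends to one. For either average,
$$\mathbb M\nabla\ell_{\theta^\star+\Delta}=\mathbb M\psi+\Big(\int_0^1\mathbb M\nabla^2\ell_{\theta^\star+t\Delta}\,dt\Big)\Delta.$$
By Lemma 2(b), the integral converges in probability to $H_S$ or $H_T$, respectively, and $\hat H_T(\theta^\star+\Delta)$ converges in probability to $H_T$. The first-order condition and the Newton step in (2.1) therefore read
$$0=s+g+\{H_S+H_T+o_p(1)\}\Delta,\tag{A.1}$$
$$\begin{aligned}\hat\theta_{\rm final}(\pi)-\theta^\star&=\Delta-\{H_T+o_p(1)\}^{-1}\big[g+\{H_T+o_p(1)\}\Delta\big]\\&=-H_T^{-1}g+o_p(1)\,g+o_p(1)\,\Delta.\end{aligned}\tag{A.2}$$

Equation (A.1) gives $s=o_p(1)$, whereas Lemma 2(a) gives $s=P_S\psi+o_p(1)$. Hence $P_S\psi=0$. Lemma 2(a) and (B2) now yield
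$$\mathbb E\|s\|^2\le(1+1/c)\,\sigma_S^2/m=O(1/n).$$
By (B1), we can solve (A.1) for $\Delta$ and obtain $\Delta=O_p(n^{-1/2})$. The last two terms of (A.2) are thus $o_p(n^{-1/2})$. Since $\sqrt n\,g\Rightarrow\mathcal N(0,\Sigma_T)$, this proves (i) and (ii).

For (iii), the leading term $-H_T^{-1}g$ is the same for every $\lambda$. The norm of the remainder at $\hat\lambda$ is at most the sum of the norms of the $|\Lambda|$ remainders from (ii), and this sum is $o_p(n^{-1/2})$. □

### A.3 Proof of Theorem 3.2

We may take $Z_1^S$ to be the same random variable for all $n$. Fix $w\in(1,1/c)$. For $n_S\ge3$, the set $\Pi(c)$ contains an infinite sequence of distinct deterministic designs with $\pi_1=1/(wn_S)$. Each draws the index vector $(1,\dots,1)$ with probability $(wn_S)^{-r}>0$. By independence, almost surely at least one of them does so.

At the first such design, the fusion estimator $\theta_n$ minimizes $w\ell_\theta(Z_1^S)+\mathbb M_T\ell_\theta$. By (U), $\theta_n\to\theta^\star$ in probability. With probability tending to one it is an interior minimizer, and then
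$$w\nabla\ell_{\theta_n}(Z_1^S)+g_T(\theta_n)=0,\qquad w\nabla^2\ell_{\theta_n}(Z_1^S)+\hat H_T(\theta_n)\succeq0.$$
Lemma 2 and the integral identity in Appendix A.2 give $g_T(\theta_n)\to0$ and $\hat H_T(\theta_n)\to H_T$ in probability. Passing to the limit,
$$\psi(Z_1^S)=0,\qquad w\nabla^2\ell_{\theta^\star}(Z_1^S)+H_T\succeq0\qquad\text{almost surely}.$$
The first relation gives $\sigma_S=0$. Taking expectations in the second gives $H_S+H_T\succeq(1-1/w)H_T\succ0$. Thus (B1) and (B2) hold, and Theorem 3.1 applies. □

### A.4 Proof of Theorem 3.3

Let $\xi=-H_T^{-1}g_T(\theta^\star)=O_p(n^{-1/2})$ and $\delta_n=d_n+n^{-1/4}$. The calculation (A.2) uses only the target case of Lemma 2(b), so it is uniform over starting points within $\delta_n$ of $\theta^\star$. Hence there is $\eta_n=o_p(1)$ such that, with probability tending to one,
$$\|N(\theta)-\theta^\star-\xi\|\le\eta_n\big(\|\xi\|+\|\theta-\theta^\star\|\big)\quad\text{whenever }\|\theta-\theta^\star\|\le\delta_n.\tag{A.3}$$

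With probability tending to one, we also have $\eta_n\le1/2$ and $3\|\xi\|\le\delta_n$. For every such $\theta$ it follows that
$$\|N(\theta)-\theta^\star\|\le\tfrac12\|\theta-\theta^\star\|+\tfrac32\|\xi\|\le\delta_n.$$
All iterates therefore remain in the ball. After $J-1$ steps, their distance from $\theta^\star$ is at most $2^{1-J}d_n+3\|\xi\|=O_p(n^{-1/2})$, simultaneously for all $\pi$. Applying (A.3) to the last step proves the result. □

## Appendix B. Justification of the Examples

### B.1 The Original Assumptions

We check Assumptions (A1)-(A5) as numbered by Wang and Wong. Their (A1) holds by construction. Their (A2) holds because each loss is twice continuously differentiable on $\Theta$, the responses are bounded or Gaussian, and $R_T$ has the unique minimizer $0$ with $H_T=1$. Their Lipschitz condition (A3) is vacuous when $\mathcal X$ is a single point, and follows from boundedness in DGP 2.

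Their (A4)-(A5) concern tuning choices that do not affect the estimator at a fixed design. Take the Euclidean cost, radius $1/n$, a Gaussian kernel, and $n^2$ random Fourier features. In DGPs 2 and 3 there is only one design. Given the data and the subsample, the approximate alignment criterion is a mean of $n^2$ bounded i.i.d. terms whose expectation is the exact criterion. Its error is thus $O_p(1/n)$, as required. In DGP 1 the observations take only three values. The same bound holds for each of the nine kernel entries, and hence uniformly in $\pi$.

### B.2 Construction of DGP 3

Fix a smooth $\phi:\mathbb R\to[0,1]$ that is supported in $(1/2,3)$ and equals $1$ on $[1,2]$. Along a subsequence $n_j$ of target sizes, with corresponding values $m_j$ of $m$, put
$$a_j=m_j^{-1/2},\qquad \varepsilon_j=(m_j/n_j)^{1/4}.$$
Since $m\to\infty$ and $n/m$ is unbounded, we can choose the subsequence so that
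$$\varepsilon_j\to0,\qquad \varepsilon_j\max(1,\|\phi'\|_\infty)\le\tfrac12,\qquad a_1\le\tfrac13,\qquad a_{j+1}\le a_j/6.$$
Define
$$b(t)=\sum_j\varepsilon_ja_j\,\phi(t/a_j),\qquad \ell(y,t)=\tfrac12(y-t)^2+\int_0^tb(u)\,du.$$
The summands of $b$ have disjoint supports and $\varepsilon_j\to0$. Hence $b$ is continuously differentiable, with $b(0)=b'(0)=0$ and $|b'|\le1/2$. The loss is therefore nonnegative, twice continuously differentiable, and strongly convex in $t$.

Let $\mathcal X=\{0\}$ and $f_\theta=\theta$, and let $Y\sim\mathcal N(0,1)$ in both domains. Then $\theta^\star=0$ and $H_S=H_T=\Sigma_T=\sigma_S^2=1$. The fusion objective has derivative
$$2\{\theta+b(\theta)-V\},\qquad V=(\mathbb M_S^\pi Y+\bar Y)/2.$$
Consequently $|\hat\theta_{\rm fusion}|\le2|V|=o_p(1)$, which proves (U).

At $n=n_j$, consider the event $E_j=\{3/2\le V/a_j\le2\}$. On this event $\hat\theta_{\rm fusion}=V-\varepsilon_ja_j$. This point lies in $[a_j,2a_j]$, where $b=\varepsilon_ja_j$ and $b'=0$. The Newton step gives $\hat\theta_{\rm final}=\bar Y-\varepsilon_ja_j$, that is,
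$$\sqrt{n_j}\,\hat\theta_{\rm final}=\sqrt{n_j}\,\bar Y-1/\varepsilon_j\qquad\text{on }E_j.\tag{B.1}$$

It remains to bound $\Pr(E_j)$ from below. Let $q_i$ be the fraction of draws equal to $i$. Given the indices, $V/a_j$ is a centered normal variable with variance
$$\tau_j^2=\frac{m_j}4\Big(\sum_iq_i^2+\frac1{n_j}\Big).$$
At most $m_j$ of the $q_i$ are nonzero, so the Cauchy-Schwarz inequality gives $\tau_j^2\ge1/4$. Also $\mathbb E\sum_iq_i^2\le1/r+1/n_S\le2/m_j$, so $\mathbb E\tau_j^2\le3/4$. By Markov's inequality, $\tau_j^2\in[1/4,3/2]$ with probability at least $1/2$. It follows that $\inf_j\Pr(E_j)>0$.

Since $\sqrt{n_j}\,\bar Y\sim\mathcal N(0,1)$ and $1/\varepsilon_j\to\infty$, equation (B.1) shows that $\sqrt n\,\hat\theta_{\rm final}$ is not bounded in probability. □
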